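# The Exact Header Size for Universal Packet Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

*How much must a packet's header say for a network to replay an arbitrary schedule?* Mittal, Agarwal, Ratnasamy and Shenker showed that the packet's output time suffices for two congestion points per packet but not for three, and that one time per hop always suffices. We give the exact answer for every number $k$ of congestion points. We assume deterministic routers that communicate only through headers, each header being initialized from its own packet's schedule.

Suppose that times are integers and that each packet waits at most $s$ in total, and let $m=\lfloor (k-1)/2\rfloor$. Adding a label with $\binom{s+m}{m}$ values to the output time permits a perfect replay. With one value fewer, the lateness has no bound independent of the network. For acyclic networks of depth $D\ge k$, we determine the optimal worst-case lateness for every label size: exactly for $k\le4$, and otherwise within a factor depending only on $k$. With no label and $k\ge 3$ it is exactly $(D-2)s$. On one six-router network with cycles, the lateness with no label is unbounded for $k=3$ and $s=1$, even for a centralized deterministic scheduler.

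## 1 Introduction

A packet scheduling algorithm is *universal* if it can deliver every packet by the time that any other given scheduler would. Mittal et al. [1] introduced this notion and studied two ways of initializing headers. Under *black-box* initialization, a packet knows only its path and its input and output times. Least Slack Time First (LSTF) then replays all schedules with at most two congestion points per packet, and no algorithm handles three. Under *omniscient* initialization, a packet knows its transmission time at every hop, and every schedule can be replayed.

These results leave open how much of the omniscient header is needed. They also leave open how serious the failure at three congestion points is, since the counter-example in [1] forces a miss of only one transmission time. Both questions are posed in [1]. They bear on the design of routers: if a short header kept all packets nearly on time, the impossibility of a perfect replay would matter little.

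We show that there is a sharp threshold. Knowing the time at every *second* hop suffices, and no encoding can save even one header value. Below the threshold, errors accumulate as one group of packets passes its delay to the next. The worst-case lateness then grows with the depth of the whole network, however short the individual paths are.

We give the model and the results in §2, discuss earlier work in §3 and list the remaining questions in §4. The appendix contains all proofs.

## 2 Theory: Replaying Schedules from Short Headers

### 2.1 Definitions and Overview

**Network Model:** We use the store-and-forward model of [1]. A *congestion point* is a node at which packets may have to queue, in the original schedule or in the replay.¹ Every other node adds a fixed delay, which we charge to the links. From now on, "router" means congestion point. A router transmits one packet at a time. The *depth* of an acyclic network is the largest number of routers on a directed path.

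An input is a finite set of packets $p$, each with an input time $i(p)$ and a path $path(p)$. A *viable schedule* transmits them without preemption, possibly leaving routers idle, and gives each an output time $o(p)$. The *slack* of $p$ is its total waiting time in this schedule.

A **$(k,s)$-schedule** is a viable schedule in which all times and delays are integers, every path has at most $k$ routers, and every slack is at most $s$.

**Replay and Lateness:** Suppose an algorithm run on the same input produces output times $o'(p)$. Its *lateness* is $\max(0,\max_p(o'(p)-o(p)))$. It *replays* the schedule if its lateness is zero.

**Algorithms with $M$ Labels:** Such an algorithm has two parts.

*(1) Oblivious initialization.* The header of $p$ starts with its size, $path(p)$, $i(p)$, $o(p)$ and a *label* from a set of $M$ values. The label may be any function of the network and of $p$'s own record: its size, path, input time and original transmission times.

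*(2) Deterministic local scheduling.* What a router transmits before time $t$ is determined by the arrival times and headers of the packets that reach it before $t$. The same holds for the headers it writes on packets that it finishes by $t$. There are no control messages.

Black-box initialization is the case $M=1$. Our lower bounds allow routers to run different programs, know the network, read a clock, keep state, idle, preempt, and rewrite headers to any length. Our algorithms need only preemption, headers and static information, and they use the same logic at every router, as [1] requires.

¹ This is how the proofs and examples of [1] use the term. Counting only the nodes where a packet waits in the original schedule would not do: in Appendix G.3 of [1], LSTF fails although no packet originally waits more than once.

### 2.2 Theoretical Results

Throughout, let
$$m=\Big\lfloor\frac{k-1}{2}\Big\rfloor,\qquad C=\binom{s+m}{m}.$$

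**LSTF with refills:** LSTF gives a packet all its slack at the ingress. We hand the slack out two routers at a time. A packet starts with the time it originally waited at its first two routers. On leaving the second, it also receives the time it originally waited at the next two, and so on. Routers serve the packet with the least remaining slack. The last installment follows from $o(p)$, so at most $m$ extra numbers are needed.

**The threshold for universality:** This header is as small as possible.

**Theorem 1.**

*(a) In every network, LSTF with refills replays every viable schedule with at most $k$ congestion points per packet. For $(k,s)$-schedules it needs only $C$ labels.*

*(b) If $M<C$, then for every $L$ there is an acyclic network on which every algorithm with $M$ labels has lateness greater than $L$ on some $(k,s)$-schedule.*

(Proofs in Appendices B and C.)

For $s\ge1$, we have $C=1$ exactly when $k\le2$. The case $M=1$ therefore recovers the boundary between two and three congestion points found in [1]. For a numerical example, take $k=6$ and $s=1000$. A 19-bit label is then necessary and sufficient, whereas encoding all the per-hop times takes 43 bits.

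**Lateness below the threshold:** For a given network, consider the best lateness that an algorithm with $M$ labels can guarantee on all $(k,s)$-schedules. Let $\Lambda(k,s,M,D)$ be the supremum of this quantity over acyclic networks of depth at most $D$.

**Theorem 2.** *Let $k\ge3$, $1\le M<C$ and $D\ge 2m+1$. Put $\rho=(C/M)^{1/m}$, and let $q$ be the largest integer with $\binom{q+m-1}{m}\le M$. Then*
$$(D-2m)\,\frac{\lceil m(\rho-1)\rceil}{m}\;\le\;\Lambda(k,s,M,D)\;\le\;(D-2)\Big\lfloor\frac sq\Big\rfloor .$$
*In particular:*

1. *For $k\in\{3,4\}$, $\Lambda=(D-2)\lfloor s/M\rfloor$.*
2. *For $M=1$, $\Lambda=(D-2)s$.*
3. *In general, $\Lambda=\Theta(Ds/M^{1/m})$, with constants depending only on $k$.*

(Proofs in Appendices B and C.)

**Small networks:** The networks behind these lower bounds come from Ramsey's theorem and are enormous. For black-box headers, a small network suffices, and locality is not needed. Call a deterministic algorithm *centralized* if it controls all routers and sees each header as soon as the packet enters the network.

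**Theorem 3.** *There is a network of six routers on which, for every $s\ge1$, every centralized black-box algorithm has unbounded lateness on $(3,s)$-schedules. For every $K\ge1$, there is an acyclic network of $4K+2$ routers on which every such algorithm has lateness at least $K\lceil s/2\rceil$ on some $(3,s)$-schedule.*

(Proof in Appendix D.)

**Initialization that is not oblivious:** Letting the ingress see the entire schedule saves fewer than $5m$ bits for a perfect replay.

**Theorem 4.** *Let $k\ge3$ and $s\ge1$, and allow labels to depend on the entire original schedule. There is an acyclic network on which replaying every $(k,s)$-schedule with deterministic local routers requires $M\ge C/23^m$ labels.*

(Proof in Appendix E.)

**Main Takeaway:** *With oblivious initialization and deterministic local routers, one time value per two congestion points is exactly what universality requires. With less, worst-case lateness grows with the network.*

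**Intuition:** A packet's exact time at one router gives a safe deadline both there and at the preceding router. This is why every second hop can be omitted.

With fewer than $C$ labels, some router must order two packets without knowing which originally went first. Whichever it sends last may be the one that the next router was due to transmit first. If this happens to enough of its inputs, the next router falls behind the original schedule. Fresh traffic at full rate prevents it from catching up and carries the deficit onward, where the same ambiguity enlarges it.

## 3 Related Work

The model, the black-box and omniscient results, and the deadline form of LSTF are due to Mittal et al. [1]. Their counter-example hides the order of two packets behind a later congestion point, and all our lower bounds build on that idea. We know of no earlier determination of the header size or the optimal lateness for replay.

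Our upper bounds use the classical busy-period analysis of Earliest Deadline First (EDF) [2, 3]. Assigning per-hop deadlines is also a standard technique [4, 5]. Our contribution there is the choice of deadlines and its optimality.

In adversarial queueing theory [6], Rosén and Tsirkin [7] showed that no online protocol, even a centralized one, can remain stable and deliver all packets against every rate-1 adversary. Theorem 3 is related, but it is stated for inputs that have a schedule of delay at most $s+3$, and it reveals that schedule's output times to the algorithm.

Boyar et al. [8] proved a lower bound of $4/3$ on the competitive ratio for maximum flow time on a line. They pass a growing deficit from router to router and finally turn it into delay with extra packets. Appendices C and D follow the same outline. Here the original delays stay fixed while the deficit grows without bound, and in Appendix C this must work against an arbitrary labeling.

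The use of Ramsey's theorem [9] to remove a local algorithm's dependence on names follows Naor and Stockmeyer [10]. The counting in Theorem 4 is of the kind used for online algorithms with advice, for example in [11].

## 4 Open Questions and Future Work

**Exact lateness:** For $k\ge5$ and $1<M<C$, the bounds of Theorem 2 can differ by a factor depending on $k$. What is the exact value?

**Smaller networks:** Does Theorem 1(b) hold on networks of size polynomial in $L$? Theorem 3 shows that it does for $M=1$.

**Other settings:** Our lower bounds concern deterministic algorithms, and their schedules keep some routers fully loaded for long periods. They are therefore consistent with the good simulated performance of LSTF in [1]. We have not studied randomized algorithms, lighter loads, or the number of overdue packets.

# Appendix

## A Notations

We call the algorithm's run "the replay" whether or not it is on time.

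**Waiting times:** Let $p$ visit routers $\alpha_1,\dots,\alpha_r$.

- $e_j$ is the time at which $p$ would start at $\alpha_j$ if it never waited.
- $x_j$ is its cumulative original wait up to and including $\alpha_j$.

Thus $p$ originally starts at $\alpha_j$ at time $e_j+x_j$, and $0\le x_1\le\dots\le x_r=slack(p)$.

**Conventions for the lower bounds:** In Appendices C–E, every transmission takes one unit and links have no delay, so $e_j=i(p)+j-1$.

- *Slot $u$* is the interval $[u,u+1)$. A packet's slot at a router always refers to the original schedule.
- A *filler* is a packet with zero slack.
- The *work left* at a router includes the work of packets that have not yet reached it.
- A *profile* is an integer vector $z$ with $0\le z_1\le\dots\le z_m\le s$. There are $C$ profiles.
- A packet *follows* $z$ if it visits $2m+1\le k$ routers, with cumulative waits $(z_1,z_1,z_2,z_2,\dots,z_m,z_m,s)$.

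A packet following $z$ has slot $i(p)+2l-2+z_l$ at hop $2l-1$, and the next slot at hop $2l$. Its output time is $i(p)+2m+1+s$, which does not depend on $z$.

**Two observations:** Suppose that an algorithm has lateness at most an integer $L$ on all $(k,s)$-schedules, and put $U=s+L$.

**Observation 1.** *A transmission that originally ends by time $T$ ends by $T+U$ in the replay.*

*Proof.* Hop $j$ originally ends no earlier than $i(p)+j$. In the replay it ends by $o(p)+L-(r-j)\le i(p)+j+U$. ∎

**Observation 2.** *Suppose the packets through $\alpha$ consist of old packets, whose slots there end by $T$, and a one-hop filler in each slot of $[T,T+U)$. If at least $B\ge1$ units of work on old packets are left at $\alpha$ at time $T$, then the lateness is at least $B$.*

*Proof.* At time $T+U$, at least $B$ units are left. By Observation 1 they all belong to the fillers. Some filler therefore finishes at time $T+U+B$ or later, while its original output time is at most $T+U$. ∎

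## B Existence of a Universal Algorithm with $C$ Labels

We prove Theorem 1(a) and the upper bound of Theorem 2.

### B.1 A Sufficient Condition for Meeting Deadlines

For a packet $p$, let $\tau_j>0$ be its transmission time at $\alpha_j$ and $\delta_j\ge0$ the delay to its next router. Then $e_{j+1}=e_j+\tau_j+\delta_j$. Give each visit of a packet to a router a deadline $d_j$, and let all routers run preemptive EDF.

**Lemma 1.** *Suppose that each visit can be given an interval $[a_j,a_j+\tau_j)$ such that the intervals at each router are disjoint and, for every packet,*
$$a_1\ge e_1,\qquad a_j+\tau_j\le d_j\quad(j\le r),\qquad d_j+\delta_j\le a_{j+1}\quad(j<r).$$
*Then all deadlines are met.*

*Proof by contradiction.* Let $d$ be the smallest missed deadline, missed at router $\alpha$. Call a visit to $\alpha$ *urgent* if its deadline is at most $d$.

Every urgent visit arrives by the start of its interval. For a first hop this holds because $a_1\ge e_1$. For a later hop, the preceding deadline satisfies $d_{j-1}+\delta_{j-1}\le a_j<d$, so it was met and the packet arrives by $a_j$.

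Let $u<d$ be the earliest time such that, at every moment of $[u,d)$, an unfinished urgent visit is present at $\alpha$. The visit that misses $d$ shows that $u$ exists. Let $V$ be the set of urgent visits that are present and unfinished at some moment of $[u,d)$.

By the minimality of $u$, all visits in $V$ arrive at or after $u$. Their intervals are therefore disjoint subsets of $[u,d)$, so their total work is at most $d-u$. But $\alpha$ works on $V$ throughout $[u,d)$ and does not finish it, a contradiction. ∎

### B.2 Perfect Replay

**Algorithm:** The label lists the values $x_j$ for even $j<r$. There are at most $m$ of them, and $x_r$ follows from $o(p)$. Define
$$y_j=x_{\min(2\lceil j/2\rceil,\;r)},\qquad d_j=e_j+y_j+\tau_j,$$
and run preemptive EDF.

This is LSTF with refills. The total slack granted on reaching $\alpha_j$ is $y_j$, and the remaining slack of the packet's last bit at time $t$ is $d_j-t$. For $r\le2$ it is the LSTF rule of [1].

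**Proof of Theorem 1(a):** We have $x_j\le y_j\le x_{j+1}$ for $j<r$, and $y_r=x_r$. Lemma 1 therefore applies to the original transmission intervals, $a_j=e_j+x_j$. The last deadline is the original finishing time at $\alpha_r$, so $o'(p)\le o(p)$.

In a $(k,s)$-schedule, pad the list with leading zeros to length $m$. The amount of padding is known from the path. The result is a nondecreasing sequence in $\{0,\dots,s\}$, and there are $C$ such sequences. ∎

### B.3 Replay with Fewer Labels

**Algorithm:** Let $\Delta=\lfloor s/q\rfloor$. Replace each listed value $x$ by $\lfloor x/(\Delta+1)\rfloor$. This lies in $\{0,\dots,q-1\}$ because $\Delta+1>s/q$. Hence at most $\binom{q+m-1}{m}\le M$ labels are used.

Decode an entry $v$ as $\min(v(\Delta+1)+\Delta,\;x_r)$, and define $y_j$ as before from the decoded values. Then
$$x_j\le y_j\le x_r\quad(j\le r),\qquad y_j\le x_{j+1}+\Delta\quad(j<r).$$

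Let $h(\alpha)$ be the largest number of routers on a path ending at $\alpha$, and put $\sigma(\alpha)=\Delta\cdot\min(h(\alpha)-1,\,D-2)$. Run EDF with
$$d_j=e_j+y_j+\sigma(\alpha_j)+\tau_j .$$

**Proof of the upper bound in Theorem 2:** Take $a_j=e_j+x_j+\sigma(\alpha_j)$. All original intervals at a router are shifted equally, so they remain disjoint. The first two inequalities of Lemma 1 are immediate. The third is equivalent to
$$y_j-x_{j+1}\le\sigma(\alpha_{j+1})-\sigma(\alpha_j).$$
If $j+1=r$, the left side is at most $0$ and the right side is at least $0$. If $j+1<r$, then $h(\alpha_j)<h(\alpha_{j+1})\le D-1$, so the right side is at least $\Delta$.

All deadlines are thus met, and $o'(p)\le o(p)+\sigma(\alpha_r)\le o(p)+(D-2)\Delta$. ∎

## C Lateness with Fewer than $C$ Labels

Let $\gamma=\lceil m(\rho-1)\rceil/m$ and $\beta=(D-2m)\gamma$. Since $M<C$, we have $\gamma\ge1/m$. Set
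$$L=\lceil\beta\rceil,\qquad U=s+L,\qquad P=2U+k+1,$$
$$J=D(s+1)^{mD},\qquad H=(J+1)P,\qquad W=\big((k+1)H^2\big)^D .$$

The network has $D$ layers, each with routers numbered $1,\dots,N$. Every router is linked to every router of the next layer. We choose $N$ below as a function of $k,s,M,D$ alone.

Suppose, for a contradiction, that an algorithm with $M$ labels has lateness less than $\beta$ on every $(k,s)$-schedule in this network. Observations 1 and 2 then apply.

### C.1 Removing the Dependence on Router Names

A *pattern* consists of the following:

- a list of at most $W$ abstract routers, each assigned to a layer, in nondecreasing order of layer;
- a $(k,s)$-schedule on these routers, with all times in $[0,H]$, in which paths run through consecutive layers and no two packets share both a path and an input time.

There are finitely many patterns. A *placement* in a set $Y\subseteq\{1,\dots,N\}$ gives the listed routers strictly increasing numbers from $Y$, keeping their layers. It turns the pattern into a schedule in the network.

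**Lemma 2.** *If $N$ is large enough, there is a set $Y$ of size $W$ with the following property. For each pattern, the labels of its packets and the integer parts of all its replay finishing times, at all routers, are the same under every placement in $Y$.*

*Proof.* Ramsey's theorem [9] states that, given $W$ and a finite number of colors, there is an $N$ such that every coloring of the $W$-subsets of $\{1,\dots,N\}$ has a set of size $2W$ whose $W$-subsets all have one color.

To color a $W$-subset $X$, place each pattern on the smallest elements of $X$ and run the algorithm on it. Record, for all patterns, the labels and the integer parts of the finishing times. These times are at most $H+L$, so the number of colors is bounded in terms of $k,s,M,D$.

Take a set of size $2W$ as in Ramsey's theorem, and let $Y$ be its smaller half. The numbers used by any placement in $Y$ can be extended to a $W$-subset by adding elements of the larger half. The placement is then the one recorded in that subset's color, and all these colors agree. ∎

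All placements below are in $Y$. We also use the following fact, which follows from locality by induction over the layers.

**Isolation.** *Suppose packets are added to a placed pattern, and none of them visits any of its routers in layers $1,\dots,h$. Then those routers behave exactly as before.*

### C.2 Main Proof

**Ambiguous labels:** Let $1\le g\le D-2m$ and $t\in\{P,2P,\dots,JP\}$. Consider a packet that enters layer $g$ at time $t$ and follows a profile $z$. By obliviousness and Lemma 2, applied to the pattern containing only this packet, its label depends only on $(g,t,z)$.

For fixed $g$ and $t$, the labels thus divide the $C$ profiles into at most $M$ classes. Let $n(g,l,t)$ be the largest number of distinct values that $z_l$ takes within one class.

Every class has at most $\prod_l n(g,l,t)$ members, and some class has at least $C/M=\rho^m$. The inequality of arithmetic and geometric means gives $\sum_l n(g,l,t)\ge m\rho$. By integrality,
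$$\sum_{l=1}^m\big(n(g,l,t)-1\big)\ge m\gamma. \tag{1}$$

**Debts:** Let $B,T\ge0$ be integers. A router $R$ of a pattern has *certified debt $B$ at time $T$* if

- all slots at $R$ end by $T$; and
- for some integer $c\le T$, at least $T+B-c$ packets reach $R$ at time $c$ or later in the replay.

By Lemma 2, this property does not depend on the placement. It implies that at least $B$ units of work on these packets are left at $R$ at time $T$, however $R$ schedules them.

The following lemma, proved in §C.3, moves a debt forward by one layer and enlarges it.

**Lemma 3.** *Let $g,t$ be as above and $1\le l\le m$. Suppose a pattern has at most $w$ routers, where $(k+1)H^2w\le W$, and one of its routers in layer $h=g+2l-2$ has certified debt $B$ at a time $T\le t-U$. Then there is a pattern with at most $(k+1)H^2w$ routers in which a router in layer $h+1$ has certified debt $B+n(g,l,t)-1$ at time $t+k+U+1$.*

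**Proof of the lower bound in Theorem 2:** For each $t$, the table $(n(g,l,t))_{g,l}$ has fewer than $mD$ entries, each in $\{1,\dots,s+1\}$. By the choice of $J$, one table $(n(g,l))_{g,l}$ occurs at $D-2m$ times $t_1<\dots<t_{D-2m}$. Sum (1) over $g$ and average over $l$. This gives an index $l$ with
$$B^*:=\sum_{g=1}^{D-2m}\big(n(g,l)-1\big)\ge\beta .$$

Start with a single unused router in layer $2l-1$. It has certified debt $0$ at time $0$. Apply Lemma 3 with $(g,l,t_g)$ for $g=1,\dots,D-2m$ in turn. The time condition holds because $t_1\ge U$ and
$$t_{g+1}-U\ge t_g+P-U=t_g+k+U+1 .$$
The size condition holds by the choice of $W$.

We obtain a router with certified debt $B^*\ge1$ at a time $T\le H-U$. Add a one-hop filler at this router in each slot of $[T,T+U)$. By Isolation, the other packets reach it at the same times as before. Observation 2 gives lateness at least $B^*\ge\beta$, a contradiction. ∎

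**Proof of Theorem 1(b):** If $1\le M<C$, then $k\ge3$. The bound just proved is at least $(D-2m)/m$, which exceeds any given number when $D$ is large. ∎

**The three special cases of Theorem 2:**

1. If $m=1$, then $q=M$ and $\lceil\rho-1\rceil=\lceil(s+1)/M\rceil-1=\lfloor s/M\rfloor$. The two bounds coincide.
2. If $M=1$, then $q=1$ and the upper bound is $(D-2)s$. Every $(3,s)$-schedule is a $(k,s)$-schedule, so case 1 supplies the matching lower bound.
3. From $m\gamma\ge1$ and $\gamma\ge\rho-1$ we get $\gamma\ge\rho/(m+1)$. The maximality of $q$ gives $M<\binom{q+m}{m}\le(2q)^m$, so $s/q<2s/M^{1/m}$. Finally, $C\ge(s/m)^m$ gives $\rho\ge s/(mM^{1/m})$, and $D-2m\ge D/(2m+1)$. Both bounds are therefore within factors depending only on $m$ of $Ds/M^{1/m}$. ∎

### C.3 Proof of Lemma 3

Let $I$ be the given pattern and $R$ the router with the debt. Write $n=n(g,l,t)$ and $T'=t+k+U$. Choose profiles $z^1,\dots,z^n$ that lie in one class for $(g,t)$ and have distinct $l$-th coordinates.

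**Step 1: Keep $R$ fully loaded.** Extend $I$ to a pattern $I^+$ by adding two kinds of packets.

- Add $n$ *probes*, which enter layer $g$ at time $t$ and follow $z^1,\dots,z^n$. Each has $R$ as hop $2l-1$. All its other routers are new and private to it. The probes' slots at $R$ are $t+2l-2+z^a_l$ for $a=1,\dots,n$. These are distinct and lie in $[T,T')$.
- In each remaining slot of $[T,T')$, add a two-hop filler that enters at $R$ and continues to a new private router in layer $h+1$.

This schedule is viable, and its new times are at most $T'+1\le H$. It has at most $w+kH\le(k+1)Hw$ routers.

Fix a placement of $I^+$. By Isolation, the packets of $I$ reach $R$ as they would without the new packets. So at least $B$ units of their work are left at $R$ at time $T$.

**Step 2: Count the packets that leave after the probes.** Let $p^*$ be the probe that finishes last at $R$ in the replay, and let $c^*$ be its finishing time there. Then
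$$T+U\le t<c^*\le o(p^*)+L\le T'.$$
We added $T'-T$ packets through $R$. The work left there at time $c^*$ is therefore at least
$$B+(T'-T)-(c^*-T)=T'+B-c^*.$$
By time $c^*$ all probes have finished at $R$, and by Observation 1 so have the packets of $I$. Let $F$ be the set of new fillers that finish at $R$ after $c^*$, and let $c=\lfloor c^*\rfloor$. Since $|F|$ is an integer,
$$|F|\ge T'+B-c. \tag{2}$$

**Step 3: Let the last probe take each probe slot.** For $a=1,\dots,n$, obtain $I^a$ from $I^+$ by permuting the profiles among the probes so that $p^*$ follows $z^a$.

The probes use the same set of slots at $R$, and their other routers are private. So $I^a$ is viable. No path, input time, output time or label has changed. Under the same placement, $I^a$ therefore has the same replay as $I^+$, and $p^*$ still leaves $R$ at time $c^*$.

**Step 4: Send the late packets to one router.** Take the following disjoint copies of patterns, each with one *marked* packet:

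- for each $f\in F$, a copy of $I^+$ with $f$ marked;
- for each $a$, a copy of $I^a$ with $p^*$ marked.

Each marked packet has a private router in layer $h+1$. Merge these routers into a single router $Q$, and keep all other routers distinct.

Order the routers by layer, and within each layer in a way that extends the order of every copy. This is possible because the copies share only $Q$. In layer $h+1$, list first the routers that precede $Q$ in their own copies, then $Q$, and then the rest.

The marked packets have distinct slots in $[T,T')$ at their copies of $R$, and each uses the next slot at $Q$. The merged schedule is thus viable, and all slots at $Q$ end by $T'+1$. There are at most $H$ copies, so the result is a pattern with at most $(k+1)H^2w$ routers.

Place this pattern. The placement restricts to a placement of each copy. By Isolation, each copy behaves in layers $1,\dots,h$ as it would alone. By Lemma 2 and Steps 2 and 3, every marked packet then reaches $Q$ at time $c$ or later. By (2), the number of marked packets is
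$$|F|+n\ge(T'+1)+(B+n-1)-c .$$
Since $c\le T'+1$, the router $Q$ has certified debt $B+n-1$ at time $T'+1$. ∎

## D Unbounded Lateness on Six Routers

We prove Theorem 3. The routers are $R^0,R^1,Q^0,Q^1,Z^0,Z^1$. For all $a,b\in\{0,1\}$ there are links $R^a\to Q^b$, $Q^b\to R^a$ and $Q^b\to Z^b$.

Suppose a centralized black-box algorithm has lateness at most an integer $L$ on all $(3,s)$-schedules, and let $U=s+L$. We build a schedule in order of input time.

For integers $B$ and $T$, say that $\alpha$ *owes $B$ at $T$* if all packets so far enter before $T$, their slots at $\alpha$ end by $T$, and at least $B$ units of their work are left at $\alpha$ at time $T$. Packets added at time $T$ or later cannot change the replay before $T$.

**Observation 3.** *Let $B$ be an integer. If a set of packets has at least $B$ units of work left at $\alpha$ at time $t$, then at least $B$ of them finish there at time $t+1$ or later.*

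*Proof.* The packets that finish before $t+1$ account for less than one unit of this work. The others account for more than $B-1$ units, and for at most one unit each. ∎

We use three operations.

**Holding a debt:** If $\alpha$ owes $B$ at $T$, add a one-hop filler at $\alpha$ in each slot of $[T,t)$. Then $\alpha$ owes $B$ at $t$. This can be done while other routers take part in other operations.

**Copying a debt:** Suppose $\alpha$ owes $B$ at $T$, there is a link $\alpha\to\alpha'$, and all slots at $\alpha'$ end by $T$. Let $t=T+U$. Add a filler with path $(\alpha,\alpha')$ at each integer time in $[T,t)$, and a one-hop filler at $\alpha$ at time $t$.

By Observation 1, the older packets finish at $\alpha$ by $t$. So the two-hop fillers have at least $B$ units of work left there at time $t$. By Observation 3, at least $B$ of them reach $\alpha'$ at time $t+1$ or later. Both $\alpha$ and $\alpha'$ now owe $B$ at $t+1$.

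**Raising a debt:** Suppose $R^0$ and $R^1$ both owe $B$ at $T$, and all slots at all routers end by $T$. Choose $t\ge T+s+U$ such that $2s$ divides $t-T$.

Add a one-hop filler at $R^1$ in each slot of $[T,T+s)$. For each integer $u\in[T,t)$, let $a=\lfloor(u-T)/s\rfloor\bmod2$, and add one packet of each *type* $b\in\{0,1\}$. This packet has input time $u$, path $(R^a,Q^b,Z^b)$ and output time $u+s+3$.

Either type may be declared *early*, and the other *late*. The slots are then as follows.

| | at $R^a$ | at $Q^b$ | at $Z^b$ |
|---|---|---|---|
| early type | $u$ | $u+1$ | $u+s+2$ |
| late type | $u+s$ | $u+s+1$ | $u+s+2$ |

Each $R^a$ receives typed packets only in alternate blocks of $s$ time units, so its slots are distinct. Each $Q^b$ and $Z^b$ receives one packet for each $u$. Both declarations therefore give viable schedules. They have identical headers, and hence the same replay.

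We added $t-T$ packets at $R^0$ and $t-T+s$ at $R^1$. At time $t$, the work left at these routers is thus at least $B$ and $B+s$, respectively. By Observation 1, all of it belongs to the new typed packets. By Observation 3, at least $2B+s$ of these packets reach their second router at time $t+1$ or later.

At least $B+\lceil s/2\rceil$ of them have the same type $b$. Declare that type early. All slots at $Q^b$ then end by $t+1$, so $Q^b$ owes $B+\lceil s/2\rceil$ at $t+1$.

**Proof of Theorem 3:** Initially, $R^0$ and $R^1$ owe $0$ at time $0$. Repeat the following round.

1. Raise the debt, obtaining a debt at some $Q^b$.
2. Hold it until all typed packets have left the network in the original schedule.
3. Copy it to $R^0$.
4. Copy it to $R^1$ while holding it at $R^0$.

The conditions for raising hold again after each round. After $K$ raisings, some router owes $K\lceil s/2\rceil$. Observation 2 turns this debt into lateness at least $K\lceil s/2\rceil$, which exceeds $L$ for large $K$. This proves the first claim.

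For the second claim, give each of $K$ rounds its own four routers $R^0,R^1,Q^0,Q^1$. Direct the links $Q^b\to R^a$ to the next round's routers, and share $Z^0,Z^1$ among all rounds. This network is acyclic and has $4K+2$ routers. If the lateness were always below $K\lceil s/2\rceil$, the same construction with $L=K\lceil s/2\rceil$, stopped after the last raising, would give a contradiction. ∎

## E Labels Computed from the Entire Schedule

We prove Theorem 4. Let $w=\lfloor(s+1)/m\rfloor$. If $w=0$, then $C\le2^{s+m}\le4^m$ and there is nothing to prove. Assume $w\ge1$, and let $K$ be a large integer.

**Construction:** There are $K$ batches of $w$ *main* packets. Batch $a\in\{0,\dots,K-1\}$ enters at time $aw$. A main packet $p$ has path
$$R_1,\;G_{p,1},\;R_2,\;G_{p,2},\;\dots,\;R_m,\;G_{p,m},\;Z_p .$$
The routers $R_l$ are shared, and no other main packet uses $G_{p,l}$ or $Z_p$. These paths form an acyclic network.

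For each $l$ and $a$, choose a bijection $\pi_{l,a}$ from batch $a$ to $\{0,\dots,w-1\}$. A packet $p$ in batch $a$ follows the profile
$$z_l=(l-1)w+\pi_{l,a}(p).$$
This sequence is increasing and bounded by $mw-1\le s$. With $\theta_l=(l-1)(w+2)$, the slot of $p$ at $R_l$ is $\theta_l+aw+\pi_{l,a}(p)$. The main packets therefore occupy $[\theta_l,\theta_l+Kw)$ exactly.

Add two kinds of one-hop fillers.

- *Leading* fillers occupy $[0,\theta_l)$ at each $R_l$. Their total number $A$ does not depend on $K$.
- If $p$ has slot $v$ at $G_{p,l}$, then *closing* fillers occupy $[v+1,o(p))$ there.

This gives $(w!)^{Km}$ different $(k,s)$-schedules. Apart from their labels, the headers of the main packets and leading fillers are the same in all of them. Suppose an algorithm replays them all.

**Step 1: The replay at $R_l$ is forced.** A filler must be served throughout its own slot. So a main packet with slot $v$ at $G_{p,l}$ must finish there by $v+1$. It must then finish at $R_l$ by $v$, which is its original finishing time there.

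Hence every packet at $R_l$ finishes by its original time. The original slots fill an interval starting at $0$. By induction on the slots, every packet is served at $R_l$ in exactly its original slot. In particular, $p$ reaches $G_{p,l}$ at time $v$ and leaves at $v+1$.

**Step 2: The labels determine the bijections.** Take two of these schedules in which all main packets and leading fillers have the same labels. We show by induction on $l$ that $R_l$ receives the same arrivals and headers in both. This is clear for $R_1$.

If it holds for $R_l$, then each main packet $p$ reaches $G_{p,l}$ at the same time $v$ and with the same header in both replays. By Step 1 it leaves at $v+1$, and no closing filler arrives before that time. By locality, its outgoing header is the same in both replays. The claim follows for $R_{l+1}$.

Each $R_l$ thus serves its packets in the same order in both replays. By Step 1, the two schedules have the same bijections.

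**Step 3: Counting.** Step 2 gives $M^{Kw+A}\ge(w!)^{Km}$. Since $w!>(w/e)^w$, we can fix $K$, depending only on $m$ and $w$, so large that this inequality forces $M\ge(w/e)^m$.

Finally, $s+m<m(w+2)\le3mw$, so $C\le(e(s+m)/m)^m\le(3ew)^m$. Therefore $M\ge C/(3e^2)^m\ge C/23^m$. ∎
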